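\documentclass[preprint,10pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\blacksquare$\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}
\biboptions{numbers,sort&compress}
\journal{arXiv.org}

\begin{document}
\begin{frontmatter}
\title{$Z$-eigenvalue inclusion sets for tensors with an optimal time--accuracy
trade-off under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a real tensor $\A$ of fixed order $m\geq3$ and dimension $n$, let $r(\A)$ be the
least radius of a disc about the origin that contains the $Z$-eigenvalues of every
tensor whose entries are bounded in modulus by those of $\A$. For each fixed
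$0\leq\delta<1$ and rational $\A$, an inclusion disc of radius
$O(n^{(1-\delta)(m-2)/2})\,r(\A)$ is computed in time $\exp(O(n^{\delta}\log n))$
times a polynomial in the input length. Under the Exponential Time Hypothesis, it is
proved that no algorithm with this running time attains a smaller exponent, even for
$0/1$ tensors. For $\delta=0$ the assumption $\mathrm{P}\neq\mathrm{NP}$ suffices. For
bounds evaluated from the moduli of the entries by nondecreasing operations of bounded
arity, as Ger\v{s}gorin-type and Brauer-type bounds are, an exponent below $(m-2)/2$
is shown unconditionally to require $\exp(n^{\Omega(1)})$ operations. The lower bounds
concern general nonnegative tensors, not weakly symmetric ones.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $n\geq2$ and $N=\{1,\ldots,n\}$. Throughout, the order $m\geq3$ is fixed, and
\[\beta=(m-2)/2 .\]
We write $\mathbb{R}^{[m,n]}$ for the set of real tensors $\A=(a_{i_1\cdots i_m})$ with
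indices in $N$, and $|\A|$ for the tensor of moduli. Inequalities between vectors or
tensors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Put
\[(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=x^T(\A x^{m-1}).\]
A real number $\lambda$ is a $Z$-eigenvalue of $\A$ if $\A x^{m-1}=\lambda x$ for a real
unit vector $x$ \cite{qi,lim}. The $Z$-eigenvalues form the set $\sigma(\A)$. When this
set is nonempty, as it is for $\A\geq0$, their largest modulus is the $Z$-spectral radius
$\varrho(\A)$. The tensor is weakly symmetric if $\nabla\A x^m=m\A x^{m-1}$ \cite{cpz}.

Many authors have estimated $Z$-eigenvalues through sums of moduli of entries; see
\cite{sq,llv,wzc,zhao}. Let
\[R_i=\sum_{i_2,\ldots,i_m\in N}|a_{ii_2\cdots i_m}|,\qquad
P_i^j=\sum_{i_2,\ldots,i_m\in N\setminus\{j\}}|a_{ii_2\cdots i_m}|.\]
The basic result is of Ger\v{s}gorin type.

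\begin{theorem}\emph{\cite[Theorem 3.1]{wzc}}\label{known1}
Let $\A\in\mathbb{R}^{[m,n]}$. Then $|\lambda|\leq\max_iR_i$ for all $\lambda\in\sigma(\A)$.
\end{theorem}

Wang \emph{et al.} \cite{wzc} refined it by using two rows at a time, and Zhao
\cite{zhao} found a set contained in theirs. In terms of its radius, Zhao's theorem
reads as follows.

\begin{theorem}\emph{\cite{zhao}}\label{known2}
Let $\A\in\mathbb{R}^{[m,n]}$, and let $\Delta_{i,j}$ be the Perron root of
$\left(\begin{smallmatrix}P_i^j&R_i-P_i^j\\ R_j-P_j^i&P_j^i\end{smallmatrix}\right)$.
Then every $\lambda\in\sigma(\A)$ satisfies
\[|\lambda|\leq\Omega_{\max}(\A)=\max_{i\neq j}\min\{R_i,\Delta_{i,j}\}.\]
\end{theorem}

Both radii are nondecreasing functions of $|\A|$. The least valid radius with this
property is, by Lemma \ref{minimal} below,
\begin{equation}\label{rdef}
r(\A)=\max\{\lambda\geq0:\ |\A|x^{m-1}\geq\lambda x\ \text{ for some }x\geq0,\ \|x\|=1\}.
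\end{equation}
Max--min quantities of this kind are studied in \cite{cpz}, and $r(\A)$ plays the role
of Varga's minimal Ger\v{s}gorin set \cite{varga}. Each new inclusion theorem spends more
work to come closer to $r(\A)$. In this paper we determine how close a given amount of
work can come.

Algorithms are deterministic, and their inputs are rational. We say that an algorithm runs
in \emph{time $T_\delta$} if its running time is $\exp(O(n^\delta\log n))$ times a
polynomial in the input length. Thus $T_0$ is polynomial time. We use the Exponential Time
Hypothesis (ETH) in the form that 3-SAT with $\nu$ clauses cannot be decided in time
$2^{o(\nu)}$ \cite{ipz}. A \emph{monotone program of arity $j$} starts from the moduli of
the entries and nonnegative constants. Each of its steps applies an arbitrary
nondecreasing function $[0,\infty)^j\to[0,\infty)$ to earlier values. The bounds in
Theorems \ref{known1} and \ref{known2} are given by such programs, of arity four and
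polynomial length.

\begin{theorem}\label{main}
Fix $m\geq3$, $0\leq\delta<1$ and $\varepsilon>0$.
\begin{itemize}
\item[\rm(a)] In time $T_\delta$ one can compute a number $U$ with
$r(\A)\leq U\leq O(n^{\beta(1-\delta)})\,r(\A)$. In particular, $\sigma(\A)\subseteq[-U,U]$.
\item[\rm(b)] Under ETH, no algorithm running in time $T_\delta$ returns a number $U$ with
\begin{equation}\label{toogood}
\varrho(\A)\leq U\leq n^{\beta(1-\delta)-\varepsilon}\,r(\A)
\end{equation}
for every $0/1$ tensor $\A$. For $\delta=0$ it suffices to assume $\mathrm{P}\neq\mathrm{NP}$.
\item[\rm(c)] There is $c=c(m,\varepsilon)>0$ such that, for every fixed arity and all
large $n$, a monotone program whose output satisfies (\ref{toogood}) with $\delta=0$ for
every $0/1$ tensor of dimension $n$ has at least $\exp(n^c)$ steps.
\end{itemize}
\end{theorem}

Part (a) is elementary, and the main result is (b). It shows that the $k$-index sets of
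Section \ref{sec2}, with $k\approx n^\delta$, have the best possible exponent at every
level. This holds among all methods, whether or not they use row sums.

We now describe the closest earlier work. Hillar and Lim \cite{hl} proved that tensor
eigenvalue problems are NP-hard. For forms with nonnegative coefficients, Bhattiprolu
\emph{et al.} \cite{bgglt} obtained the ratio $O((n/k)^{\beta/2})$ in time $n^{O(k)}$; see
Remark \ref{rem}. Our lower bound passes through a cyclic relative of the minimum monotone
satisfying assignment problem. For that problem, Dinur and Safra \cite{ds} proved
NP-hardness within $2^{\log^{1-o(1)}n}$, and Charikar \emph{et al.} \cite{cnw} obtained
polynomial factors from an average-case conjecture; see also \cite{cmv}. Optimal
subexponential trade-offs are known for independent set and some other problems
\cite{cln,blp}. The difficulty in (b) is to create a large gap while the solution of a
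satisfiable instance stays almost linear in the size of the formula. Repeated composition
of instances destroys this property.

Several ideas in the proof come from elsewhere. Dispersers and hashing were used to create
gaps in related minimization problems by Umans \cite{umans} and Marx \cite{marx}. Growing a
short list of candidates prefix by prefix goes back to Goldreich and Levin \cite{gl}.
Routing, products of codes and covering spaces are familiar from probabilistically
checkable proofs and agreement tests \cite{ps,bs,dd}.

\section{A $k$-index $Z$-eigenvalue inclusion theorem}\label{sec2}
This section gives the inclusion sets, compares them with Theorems \ref{known1} and
\ref{known2}, and proves Theorem \ref{main}(a). The maximum in (\ref{rdef}) is attained by
compactness, since every admissible $\lambda$ is at most $\max_iR_i$.

\begin{lemma}\label{minimal}
Let $\A\in\mathbb{R}^{[m,n]}$. Then
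$\bigcup_{|\mathcal{B}|\leq|\A|}\sigma(\mathcal{B})=[-r(\A),r(\A)]$.
If $\A$ is nonnegative and weakly symmetric, then $r(\A)=\varrho(\A)$.
\end{lemma}
\begin{proof}
If $\mathcal{B}x^{m-1}=\lambda x$ and $|\mathcal B|\leq|\A|$, then
$|\lambda||x|\leq|\A||x|^{m-1}$, so $|\lambda|\leq r(\A)$ when $\|x\|=1$. Conversely, let $x$
attain (\ref{rdef}) and let $|\lambda|\leq r(\A)$. Multiply row $i$ of $|\A|$ by
$\lambda x_i/(|\A|x^{m-1})_i\in[-1,1]$, or by $0$ if the denominator vanishes. The resulting
tensor has the eigenpair $(\lambda,x)$. For the last claim, (\ref{rdef}) gives
$r(\A)\leq\max_{\|x\|=1}\A x^m$, and weak symmetry makes this maximum a $Z$-eigenvalue.
\end{proof}

For $1\leq k\leq n$ and $J\in N^k$, let $J(i)$ be the number of occurrences of $i$ in $J$.
Define
\[u^J_i=\min\Big\{1,\sqrt{(1+J(i))/k}\Big\},\qquad r_k(\A)=\max_{J\in N^k}r_J(\A),\]
where
\[r_J(\A)=\sup\{\lambda\geq0:\ |\A|x^{m-1}\geq\lambda x\ \text{ for some }x\neq0,\ 0\leq x\leq u^J\}.\]

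\begin{theorem}\label{incl}
Let $\A\in\mathbb{R}^{[m,n]}$. Then $\sigma(\A)\subseteq\{z\in\mathbb{C}:|z|\leq r_k(\A)\}$, and
\[r(\A)\leq r_k(\A)\leq(1+n/k)^{\beta}\,r(\A).\]
\end{theorem}
\begin{proof}
A unit vector $x\geq0$ has $\sum_i\lfloor kx_i^2\rfloor\leq k$. Hence some $J$ has
$J(i)\geq\lfloor kx_i^2\rfloor$ for all $i$, and then $x\leq u^J$. This gives
$r(\A)\leq r_k(\A)$ and the inclusion. If $(\lambda,x)$ is admissible for $r_J(\A)$, then
normalizing $x$ gives $\lambda\leq\|x\|^{m-2}r(\A)$. Finally,
$\|x\|^2\leq\|u^J\|^2\leq1+n/k$.
\end{proof}

The next theorem compares these discs with the earlier ones.

\begin{theorem}\label{compare}
Let $\A\in\mathbb{R}^{[m,n]}$. Then $r_k(\A)\leq\Omega_{\max}(\A)\leq\max_iR_i$ for every $k$.
\end{theorem}
\begin{proof}
We follow the argument of \cite{zhao}. Let $(\lambda,x)$ be admissible for $r_J(\A)$, and let
$x_i\geq x_j$ be the two largest coordinates of $x$. All coordinates are at most $1$, so
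\[\lambda x_i\leq P_i^jx_i+(R_i-P_i^j)x_j,\qquad\lambda x_j\leq(R_j-P_j^i)x_i+P_j^ix_j.\]
The first inequality gives $\lambda\leq R_i$. The two together give $\lambda\leq\Delta_{i,j}$,
by the Collatz--Wielandt formula for matrices.
\end{proof}

\begin{example}\emph{
Let every entry of $\A$ be $1$. Then $r(\A)=\varrho(\A)=n^{m/2}$, while
$\Omega_{\max}(\A)=n^{m-1}=n^\beta r(\A)$. The vector with all coordinates $k^{-1/2}$ shows that
$r_k(\A)\geq(n/k)^\beta r(\A)$. So the factor in Theorem \ref{incl} has the right order.
}\end{example}

\begin{theorem}\label{algo}
Let $\A\in\mathbb{R}^{[m,n]}$ be rational. A number $U$ with
$r(\A)\leq U\leq2^{m+1}r_k(\A)$ can be computed in time $n^k$ times a polynomial in the
input length.
\end{theorem}
\begin{proof}
We may assume $\A\geq0$ and $\A\neq0$. Write $r=r(\A)$ and $R=\max_iR_i$, and let $r_0$ be
$n^{-m}$ times the least nonzero entry. Let $M$ be the least power of two with
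$M\geq2R/r_0$. Let $D$ consist of $0$ and the powers of two in $[1/(2nM^n),1]$.

For each $J\in N^k$ and each power of two $\lambda\in[2^{-m-1}r_0,R]$, we test whether some
nonzero $z\in D^n$ satisfies $z\leq u^J$ and $\A z^{m-1}\geq\lambda z$. Start from the
largest $z\in D^n$ below $u^J$, and repeatedly lower a violating coordinate to the next
element of $D$. By monotonicity, $z$ stays above every solution. The process therefore ends
at the greatest solution, after at most $n|D|$ steps. Let $\lambda^*$ be the largest
successful $\lambda$, or $0$ if there is none. Then $\lambda^*\leq r_k(\A)$. We claim that
$\lambda^*\geq2^{-m-1}r$, so that $U=2^{m+1}\lambda^*$ is as required.

Suppose $r>0$, and let $x$ attain (\ref{rdef}). Each row in the support of $x$ has a nonzero
entry with all its indices in that support. The normalized indicator of the support
therefore shows that $r\geq r_0$. Let $\xi=\max_ix_i\geq1/n$. One of the $n$ intervals
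$[\xi M^{-j-1},\xi M^{-j})$, $0\leq j<n$, contains no coordinate of $x$. Call its upper end
$\tau$, and replace the coordinates below $\tau$ by zero. In a surviving row $i$ this loses
at most $R\tau/M\leq rx_i/2$. Now round the surviving coordinates down to powers of two. We
obtain a nonzero $z\in D^n$ with $z\leq x$ and $\A z^{m-1}\geq2^{-m}rz$. Since $x\leq u^J$
for some $J$, the claim follows.
\end{proof}

Theorem \ref{main}(a) follows from Theorems \ref{incl} and \ref{algo} with
$k=\lceil n^\delta\rceil$.

\section{$Z$-eigenvalues and closed sets}\label{sec3}
In this section the lower bound is reduced to a combinatorial question. A \emph{system} is a
finite set of \emph{nodes}, each with a \emph{rule}. A rule is a formula built with binary
$\wedge$ and $\vee$ from nodes and the constant $\bot$ (false). Rules may refer to one
another cyclically. A set $S$ of nodes is \emph{closed} if the rule of each node of $S$ is
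true when exactly the nodes of $S$ are declared true. A node whose rule is the node itself
is \emph{free}.

An occurrence of a subformula in a rule is a \emph{gate}. The \emph{cost} of $S$ is $|S|$
plus the number of gates in the rules of its nodes. The \emph{size} of the system is the
cost of the set of all nodes.

Given a system of size $n$, define a tensor $\A$ whose indices are the nodes and the gates,
by
\[(\A y^{m-1})_i=\begin{cases}
y_g^{m-1},& i\text{ is a node whose rule is the gate }g,\\
y_gy_{g'}^{m-2},& i\text{ is the gate }g\wedge g',\\
y_g^{m-1}+y_{g'}^{m-1},& i\text{ is the gate }g\vee g',\\
y_iy_v^{m-2},& i\text{ is a leaf naming the node }v,\\
0,& i\text{ is a leaf }\bot.
\end{cases}\]
Each monomial is represented by one entry equal to $1$, and all other entries are $0$.

\begin{lemma}\label{transfer}
{\rm(i)} If some nonempty closed set has cost at most $\mu$, then $\varrho(\A)\geq\mu^{-\beta}$.

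\noindent{\rm(ii)} If every nonempty closed set has at least $\mu$ nodes, then
$r(\A)\leq\mu^{-\beta}$.
\end{lemma}
\begin{proof}
(i) Mark the nodes of the closed set and the top gates of their rules. Going down, mark both
children of a marked conjunction and exactly one true child of a marked disjunction. Every
marked leaf names a marked node. Hence the indicator $y$ of the marked indices satisfies
$\A y^{m-1}=y$ and $\|y\|^2\leq\mu$. So $\|y\|^{-(m-2)}$ is a $Z$-eigenvalue.

(ii) Suppose $r=r(\A)>0$, let $x$ attain (\ref{rdef}), and put $y=r^{-1/(m-2)}x$. Then
$y\leq\A y^{m-1}$. Let $S$ be the set of nodes $v$ with $y_v\geq1$. If a leaf $i$ has
$y_i>0$, then it names a node $v$, and $y_i\leq y_iy_v^{m-2}$ gives $v\in S$. By induction,
every gate with a positive coordinate is true under $S$. Thus $S$ is closed. Since $y\neq0$,
some gate is positive and hence true, so $S\neq\emptyset$. Therefore
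$r^{-1/\beta}=\|y\|^2\geq|S|\geq\mu$.
\end{proof}

\section{A decoding theorem for small closed sets}\label{sec4}
This section constructs the basic component of the hard systems. Its nodes record short
hash values of a long string. We show that, in a closed set of moderate size, these values
are accounted for by actual strings, up to a small relative error. We use the lossless
expanders of Guruswami, Umans and Vadhan.

\begin{lemma}\emph{\cite[Theorem 3.3]{guv}}\label{hash}
Let $q,h\geq2$ be powers of two and let $\ell\geq1$. There are $\F_2$-linear maps
$H_{s,j}:\F_2^\ell\to\F_q$, for $s\in\F_q$ and $j\geq1$, such that
$H_s^j=(H_{s,1},\ldots,H_{s,j})$ satisfies
\[\frac1q\sum_{s\in\F_q}|H_s^j(P)|\geq\Big(1-\frac{\ell hj}{q}\Big)|P|
\qquad\text{for all }P\subseteq\F_2^\ell\text{ with }|P|\leq h^j.\]
They are computable in time polynomial in $\ell,q,h,j$.
\end{lemma}

Here a string is read as a polynomial $f$ of degree less than $\ell$, and
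$H_{s,j}(f)=(f^{h^{j-1}}\bmod E)(s)$, where $E$ is irreducible of degree $\ell$ over $\F_q$.
This map is $\F_2$-linear because $h$ is a power of two. The polynomial $E$ is found by
\cite{shoup}. Shorter strings are padded with zeros before hashing.

Fix an integer $w\geq4$, let $\ell$ be a large power of two, and put
\begin{equation}\label{param}
t=w^2,\qquad h=\ell^{2w},\qquad q=\ell^{2w+2},\qquad L=h^w,\qquad K=h^t=L^w.
\end{equation}
The relative loss in Lemma \ref{hash} is then $j/\ell$. Moreover,
\begin{equation}\label{param2}
q^w\leq L^2,\qquad q^{t+w}\leq KL^3,\qquad q^j\leq h^{j+w}\quad(0\leq j\leq t).
\end{equation}

Suppose we are given at most $q$ \emph{checks}. Each specifies at most $\log_2q$ coordinates
of $x\in\F_2^\ell$ and a set of allowed values for them. Let $\mathcal R$ be the set of
strings passing all checks. Suppose we are also given at most $q^2$ \emph{ports}. These are
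$\F_2$-linear maps $\F_2^\ell\to\F_q^t$, and one of them is the zero map.

\begin{theorem}\label{block}
There is an absolute constant $C$ with the following property. For fixed $w$ and large
$\ell$, one can construct in time polynomial in $K$ a system of size at most $KL^C$, called a
\emph{block}. It has a node $\mathsf N(c,a)$ for each port $c$ and each $a\in\F_q^t$. Call
$\mathsf N(0,0)$ its \emph{head}, and write $S_c=\{a:\mathsf N(c,a)\in S\}$. Then:
\begin{itemize}
\item[\rm(i)] For each $x\in\mathcal R$ there is a closed set $S$ of cost at most $L^C$ with
$S_c=\{c(x)\}$ for every port $c$.
\item[\rm(ii)] Let $S$ be closed, contain the head, and have at most $K/2$ nodes. Then there
is a nonempty $P\subseteq\mathcal R$ with $|P|\leq K/2$ such that, for every port $c$,
\[|S_c|\leq(1+O(1/\ell))|P|,\qquad|c(P)\setminus S_c|\leq O(1/\ell)|P|.\]
The implied constants depend only on $w$.
\item[\rm(iii)] The allowed values affect the system only as follows. Certain leaves are
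each associated with one value of one check, and are replaced by $\bot$ if that value is not
allowed.
\end{itemize}
\end{theorem}
\begin{proof}
We divide the proof into five steps. For a string $x$, let $x^{(i)}$ be obtained by setting
its coordinates after the $i$th to zero. Let $e_i$ be the $i$th unit vector. When taking
residues, we identify $x$ with the integer $\sum_ix_i2^{i-1}$.

\medskip\emph{Step 1: cells.} A \emph{cell} is a tuple of $\F_2$-linear maps
$\F_2^\ell\to\F_q$. For a cell $c=(c_1,\ldots,c_t)$ define its \emph{hybrids}
\[c^{s,j}=(c_{j+1},\ldots,c_t,H_{s,1},\ldots,H_{s,j+w}),\qquad s\in\F_q,\ 0\leq j\leq t.\]
For any cell $c$ with at most $t+w$ components, define cells with $t$ components by
\[c[i,s,s'](x)=H^t_{s'}\big(c(x),H^w_s(x^{(i)})\big),\qquad1\leq i\leq\ell,\ \ s,s'\in\F_q.\]
The argument of $H^t_{s'}$ has at most $\ell$ bits when $\ell$ is large.

Let $\mathcal F_0$ be the set of ports. Let $\mathcal G_k$ consist of the cells of
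$\mathcal F_k$ and their hybrids. Let $\mathcal F_{k+1}$ consist of $\mathcal F_k$ and all
$c[i,s,s']$ with $c\in\mathcal G_k$. Put $\mathcal G=\mathcal G_{2w}$. For large $\ell$ we
have $|\mathcal F_{k+1}|\leq q^4|\mathcal F_k|$, so $|\mathcal G|\leq q^{8w+4}\leq L^{18}$.

For $c,c'\in\mathcal G$, write $c\to c'$ if at most $w$ components of $c'$ are not components
of $c$. In that case
\[c'(x)=\psi_{cc'}(c(x),f_{cc'}(x)),\]
where $f_{cc'}:\F_2^\ell\to\F_q^w$ lists the new components and $\psi_{cc'}$ selects and
rearranges entries. The \emph{tests} of $c$ are the following linear maps: the $H_s^w$, the
components of $c$, the $f_{cc'}$, and the coordinate projections used by the checks. We
regard them all as maps into $\F_q^w$.

\medskip\emph{Step 2: nodes and rules.} Let $\mathbb P$ be the set of the first
$7\ell^2L^3|\mathcal G|$ primes. For each $c\in\mathcal G$ and each tuple $a$ over $\F_q$ of
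the same length as $c$, introduce the nodes
\[\mathsf N(c,a),\quad\mathsf T(c,a,i,s,y),\quad\mathsf Y(c,a,p,\varphi),\quad
\mathsf Z_i(\varphi),\quad\mathsf W_i(\varphi,f,y).\]
Here $s\in\F_q$, $y\in\F_q^w$, $p\in\mathbb P$, $\varphi\in\mathbb Z/p\mathbb Z$, and $f$ is a
test of $c$. The index $i$ runs from $1$ to $\ell$, and also takes the value $0$ for
$\mathsf Z$ and $\mathsf W$. There are separate $\mathsf Z$ and $\mathsf W$ nodes for each
triple $(c,a,p)$, which is suppressed in the notation.

The nodes $\mathsf Z_0(0)$ and $\mathsf W_0(0,f,0)$ are free. The other nodes with $i=0$ have
the rule $\bot$. The $\mathsf T$ nodes with $c\notin\mathcal G_{2w-1}$ are free. The remaining
rules are
\begin{align*}
\mathsf N(c,a):&\quad\bigwedge_p\bigvee_\varphi\mathsf Y(c,a,p,\varphi),\\
\mathsf T(c,a,i,s,y):&\quad\bigwedge_{s'}\mathsf N\big(c[i,s,s'],H^t_{s'}(a,y)\big),\\
\mathsf W_i(\varphi,f,y):&\quad\bigvee_{\xi\in\{0,1\}}\Big(\mathsf Z_{i-1}(\varphi-\xi2^{i-1})
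\wedge\mathsf W_{i-1}\big(\varphi-\xi2^{i-1},f,y-\xi f(e_i)\big)\Big),\\
\mathsf Z_i(\varphi):&\quad\bigwedge_s\bigvee_y\big(\mathsf W_i(\varphi,H_s^w,y)\wedge
\mathsf T(c,a,i,s,y)\big),\\
\mathsf Y(c,a,p,\varphi):&\quad\mathsf N(c,a)\wedge\bigwedge_j\mathsf W_\ell(\varphi,c_j,a_j)
\wedge\bigwedge_{\text{checks }f}\ \bigvee_{y\text{ allowed}}\mathsf W_\ell(\varphi,f,y)\\
&\qquad\wedge\bigwedge_{c':\,c\to c'}\bigvee_y\Big(\mathsf W_\ell(\varphi,f_{cc'},y)\wedge
\mathsf Y\big(c',\psi_{cc'}(a,y),p,\varphi\big)\Big).
\end{align*}
A value that is not allowed is kept in its disjunction as a leaf $\bot$. This gives (iii).

For each pair $(c,a)$, the number of nodes and the lengths of their rules are bounded by a
fixed power of $L$. By (\ref{param2}), the size is at most $KL^C$. Given $x\in\mathcal R$, take
for every $c$ the value $a=c(x)$, and select
\begin{gather*}
\mathsf N(c,a),\quad\mathsf T(c,a,i,s,H_s^w(x^{(i)})),\quad\mathsf Y(c,a,p,x\bmod p),\\
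\mathsf Z_i(x^{(i)}\bmod p),\quad\mathsf W_i(x^{(i)}\bmod p,f,f(x^{(i)}))
\end{gather*}
for all $i,s,p,f$. These nodes form a closed set, which proves (i).

From now on $S$ is as in (ii), and $S_c$ is defined for all $c\in\mathcal G$. Call a pair
$(c,a)$ \emph{light} if, for each $i$ and $s$, at most $L/4$ values $y$ have
$\mathsf T(c,a,i,s,y)\in S$. Otherwise call it \emph{heavy}.

\medskip\emph{Step 3: a light pair yields a string.} We prove the following statement.
\begin{itemize}
\item[$(*)$] If $(c,a)$ is light and $a\in S_c$, then there is $x\in\mathcal R$ with $c(x)=a$
and the following property. Whenever $c=c^0\to c^1\to\cdots\to c^j$ and all the pairs
$(c^i,c^i(x))$ are light, we have $c^j(x)\in S_{c^j}$.
\end{itemize}
For any light pair $(c,a)$, put $\Pi_0=\Pi_0^+=\{0\}$, and for $i\geq1$ put
\[\Pi_i=\{x=x^{(i)}:\mathsf T(c,a,i,s,H_s^w(x))\in S\text{ for all }s\},\qquad
\Pi_i^+=\Pi_{i-1}+\{0,e_i\}.\]
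Then $|\Pi_i|<L$. Indeed, by Lemma \ref{hash}, any $L$ strings have at least $L/2$ images under
some $H_s^w$. Suppose that reduction modulo $p$ is injective on each $\Pi_i^+$. We claim that,
for the nodes belonging to $(c,a,p)$,
\begin{align*}
\mathsf W_i(\varphi,f,y)\in S&\ \Longrightarrow\ \text{some }x\in\Pi_i^+\text{ has residue }
\varphi\text{ and }f(x)=y,\\
\mathsf Z_i(\varphi)\in S&\ \Longrightarrow\ \text{some }x\in\Pi_i^+\cap\Pi_i
\text{ has residue }\varphi.
\end{align*}
This is clear for $i=0$. For $i\geq1$, a true disjunct in the rule of $\mathsf W_i$ gives, by
induction, two strings in $\Pi_{i-1}^+$ with the same residue. They are equal to one string
$x'$. So $x'\in\Pi_{i-1}$ and $f(x')=y-\xi f(e_i)$, and $x=x'+\xi e_i$ is as claimed. In the
rule of $\mathsf Z_i$, injectivity shows that all $s$ give the same string, which therefore
lies in $\Pi_i$. This proves the claim.

Consequently, if $\mathsf Y(c,a,p,\varphi)\in S$, then the unique $x\in\Pi_\ell^+$ with residue
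$\varphi$ exists and satisfies
\begin{equation}\label{onward}
x\in\mathcal R,\qquad c(x)=a,\qquad\mathsf Y(c',c'(x),p,\varphi)\in S
\quad\text{whenever }c\to c'.
\end{equation}

Now let $(c,a)$ be as in $(*)$. Consider the sets $\Pi_i^+(c,a)$, and the sets
$\Pi_i^+(c',c'(x))\cup\{x\}$ for all $x\in\Pi_\ell^+(c,a)$ and all $c'\in\mathcal G$ with
$(c',c'(x))$ light. For $1\leq i\leq\ell$ these are at most $3\ell L|\mathcal G|$ sets, each
with at most $2L$ elements. A difference of two distinct strings has at most $\ell$ prime
divisors. So all but at most $6\ell^2L^3|\mathcal G|$ primes separate the elements of each set.
Choose such a $p\in\mathbb P$.

The rule of $\mathsf N(c,a)$ gives $\varphi$ with $\mathsf Y(c,a,p,\varphi)\in S$, and hence a
string $x$ satisfying (\ref{onward}). Suppose $\mathsf Y(c',c'(x),p,\varphi)\in S$ and
$(c',c'(x))$ is light. The string obtained at this pair has the same residue as $x$, so it
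equals $x$ by the choice of $p$. Thus (\ref{onward}) propagates along the path with the same
string. Since each $\mathsf Y$ node requires its $\mathsf N$ node, $(*)$ follows.

\medskip\emph{Step 4: a level with few heavy pairs.} Let
$\kappa_k=\max_{c\in\mathcal F_k}|S_c|$. The head gives $\kappa_0\geq1$, and
$\kappa_{2w}<K=(\sqrt L)^{2w}$. So there is $k<2w$ with
$\kappa_{k+1}\leq\sqrt L\,\kappa_k$. Fix this $k$ and put $\kappa=\kappa_k$.

For $c\in\mathcal G_k$ and given $i,s$, let $T=\{(a,y):\mathsf T(c,a,i,s,y)\in S\}$. Since
$|T|\leq K$, some $s'$ has $|H^t_{s'}(T)|\geq|T|/2$. By the rule of $\mathsf T$, this image is
contained in $S_{c[i,s,s']}$. Hence $|T|\leq2\sqrt L\,\kappa$. Summing over $i$ and $s$, we get
\begin{equation}\label{heavy}
\#\{a:(c,a)\text{ is heavy}\}\leq\ell q\,\frac{2\sqrt L\,\kappa}{L/4}
=8\ell^{2w+3-w^2}\kappa\leq\frac\kappa\ell\qquad(c\in\mathcal G_k).
\end{equation}

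\medskip\emph{Step 5: passing to the ports.} Choose $c_*\in\mathcal F_k$ with
$|S_{c_*}|=\kappa$. Let $P$ contain one string from $(*)$ for each $a\in S_{c_*}$ with
$(c_*,a)$ light. Then $c_*$ is injective on $P$, and
$(1-1/\ell)\kappa\leq|P|\leq\kappa\leq K/2$. Every port $c$ lies in $\mathcal F_k$, so
$|S_c|\leq\kappa$. This is the first inequality in (ii).

Fix a port $c$, and choose $P'\subseteq P$ that $c$ maps bijectively onto $c(P)$. For each $s$
we have the path
\begin{equation}\label{path}
c_*\to c_*^{s,0}\to\cdots\to c_*^{s,t}=c^{s,t}\to\cdots\to c^{s,0}\to c
\end{equation}
in $\mathcal G_k$. Since $c$ is injective on $P'$, each fibre of $(c_{j+1},\ldots,c_t)$ on $P'$
has at most $q^j\leq h^{j+w}$ elements. Applying Lemma \ref{hash} to each fibre, we see that
the average over $s$ of $|P'|-|c^{s,j}(P')|$ is at most $(t+w)|P'|/\ell$. The same holds for
$c_*$. So for some $s$ the sum of $|P'|-|c'(P')|$ over the cells $c'$ of (\ref{path}) is
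$O(\kappa/\ell)$.

By (\ref{heavy}), the number of $x\in P'$ for which $(c',c'(x))$ is heavy is at most
$\kappa/\ell+|P'|-|c'(P')|$. Hence all but $O(\kappa/\ell)$ strings of $P'$ are light along the
whole path. For these, $(*)$ gives $c(x)\in S_c$. This is the second inequality in (ii).
\end{proof}

\section{A gap theorem with almost linear cost}\label{sec5}
A single block handles only strings much shorter than its size. In this section we join many
blocks, each responsible for a small part of an assignment.

\begin{theorem}\label{gap}
Fix $\alpha,\eta>0$. There is a polynomial-time algorithm that maps each 3-CNF formula with a
sufficiently large number $\nu$ of clauses to a system of size at most $\nu^{1+\alpha+\eta}$
such that:
\begin{itemize}
\item[\rm(i)] if the formula is satisfiable, then some nonempty closed set has cost at most
$\nu^{1+\eta}$;
\item[\rm(ii)] otherwise, every nonempty closed set has at least $\nu^{1+\alpha-\eta}$ nodes.
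\end{itemize}
\end{theorem}

We need the following form of the PCP theorem. The bound on occurrences comes from the
standard linear-size reduction of \cite{py}.

\begin{lemma}\emph{\cite{dinur}}\label{pcp}
There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $\nu$
clauses to 3-CNF formulas with $\nu_1=\nu^{1+o(1)}$ clauses, in which each variable occurs a
bounded number of times. Satisfiable formulas are mapped to satisfiable ones. The image of an
unsatisfiable formula has at least $\gamma\nu_1$ false clauses under every assignment.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{gap}.}
Let $w$ be a large constant, chosen at the end, and let $d=\lceil6w^3/\alpha\rceil$. Asymptotic
notation refers to $\nu\to\infty$ with $w$ and $d$ fixed. Apply Lemma \ref{pcp}, and let $b$ be
the least power of two with $b^d\geq3\nu_1$. Write $[b]=\{1,\ldots,b\}$. Use the parameters
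(\ref{param}) with $\ell=b^3$. Put $\tau=\log_2K$, and let $Q$ be the least power of two with
$Q\geq b\tau^3$.

\medskip\emph{Step 1: constraints on a grid.} Every permutation of $[b]^d$ is a product of
$2d-1$ permutations, each of which changes only one fixed coordinate \cite{benes}. To see this,
join the line in direction $1$ through each point to the line in direction $1$ through its
image. This gives a $b$-regular bipartite multigraph, whose edges can be properly coloured with
$b$ colours in polynomial time. Move each point along its line to the position given by its
colour. Then apply induction within the $b$ hyperplanes, and move along direction $1$ once
more.

Place the clauses at distinct points of $[b]^d$, and likewise the variables, with one bit for
each variable. Split the clause--variable incidences into $O(1)$ matchings, extend each to a
permutation, and factor it as above. Each incidence now has a path of $2d$ points from its
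clause to its variable. Put a new bit at each point of the path. Impose the following
constraints: consecutive bits are equal, the last bit equals the bit of the variable, and each
clause is satisfied by the first bits of its paths.

For a constant $g$, every point carries $g$ bits after padding and takes part in at most $g$
constraints. Each constraint reads at most three bits, at points $p,p'$ that differ in at most
one coordinate. If the formula is satisfiable, then some array $X:[b]^d\to\F_2^g$ satisfies all
constraints. Otherwise every array violates at least $\gamma\nu_1=\Omega(b^d)$ of them, because
each clause that is false under the variable bits has a violated constraint of its own.

\medskip\emph{Step 2: labels.} Fix a map $s\mapsto\bar s$ from $\F_Q$ to $[b]$ with fibres of
equal size, and apply it to points of $\F_Q^d$ coordinatewise. Let $\widetilde H_s^\tau$ be the
maps of Lemma \ref{hash} with $(Q,2,b)$ in place of $(q,h,\ell)$. Define
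\[C_s:\F_2^b\to\F_2^{b'},\qquad C_s(x)=(x_{\bar s},\widetilde H^\tau_s(x)),\qquad
b'=1+\tau\log_2Q.\]
We claim that for every finite-dimensional $\F_2$-space $V$ and every
$P\subseteq\F_2^b\otimes V$ with $|P|\leq K$,
\begin{equation}\label{inter}
\frac1Q\sum_s|(C_s\otimes I)(P)|\geq(1-4/\tau)|P|.
\end{equation}
There are functionals $\chi_1,\ldots,\chi_{2\tau}$ on $V$ such that the maps $I\otimes\chi_j$
jointly separate $P$, since a random choice fails for a given pair with probability at most
$K^{-2}$. Let $x$ be uniform on $P$, and let $\mu_j$ be the law of $x^j=(I\otimes\chi_j)x$. The
most likely guess of $x^j$ from $C_s(x^j)$ is correct with probability
\[\sum_a\max_{z:\,C_s(z)=a}\mu_j(z)=\int_0^1\big|C_s(\{z:\mu_j(z)>\zeta\})\big|\,d\zeta.\]
By Lemma \ref{hash}, the average of this over $s$ is at least $1-2b\tau/Q\geq1-2/\tau^2$. Each
$C_s(x^j)$ is a function of $(C_s\otimes I)x$. So $x$ can be recovered from $(C_s\otimes I)x$
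with average probability at least $1-4/\tau$. For each $s$ this probability is at most
$|(C_s\otimes I)(P)|/|P|$, which proves (\ref{inter}).

A \emph{flat} is a point, an axis-parallel line or an axis-parallel plane in $\F_Q^d$. A
\emph{label} of a flat $\omega$ is an element of $E_1\otimes\cdots\otimes E_d\otimes\F_2^g$.
Here $E_i=\F_2^b$ if coordinate $i$ varies on $\omega$, and $E_i=\F_2^{b'}$ otherwise. A label
has $b^{2+o(1)}\leq\ell$ bits at most, and we pad it with zeros to length $\ell$.

For $\omega'\subset\omega$, the \emph{restriction} $x|_{\omega'}$ is obtained by applying $C_s$
in each factor whose coordinate becomes fixed, where $s$ is its value on $\omega'$. Restriction
is linear and transitive. An array $X\in(\F_2^b)^{\otimes d}\otimes\F_2^g$ restricts in the same
way to every flat. For a label $x$ of a point, let $\val(x)\in\F_2^g$ be obtained by taking the
first coordinate in each of the $d$ factors. Then $\val(X|_v)=X(\bar v)$.

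If $x$ is a label of a plane $\pi$ and $v\in\pi$, then $\val(x|_v)$ is a list of bits of $x$
whose positions depend only on $\bar v$. So $x$ defines an array on the plane
$\bar\pi\subseteq[b]^d$. Let $\mathcal R_\pi$ be the set of labels whose array satisfies all
constraints within $\bar\pi$. It is defined by at most $gb^2+\ell\leq q$ checks, including
checks that the padding is zero.

\medskip\emph{Step 3: the system.} For each plane $\pi$, take a block for $\mathcal R_\pi$. Its
ports are the zero map and the maps
\[c_{\omega,s}(x)=H_s^t(x|_\omega),\qquad\omega\text{ a point or line in }\pi,\quad s\in\F_q.\]
There are at most $3Q^2q+1\leq q^2$ of them. Conjoin to the rule of $\mathsf N(c_{\omega,s},a)$
the corresponding nodes in the blocks of all other planes containing $\omega$. In a closed set,
these blocks then have the same list $S_{c_{\omega,s}}$. Finally, add a root whose rule is the
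conjunction of all heads, and conjoin the root to every other rule.

There are $\binom d2Q^{d-2}$ planes. After enlarging the absolute constant $C$, the system has
size $O(Q^{d-2}KL^C)$. If $X$ satisfies all constraints, apply Theorem \ref{block}(i) to each
$X|_\pi$. The resulting sets, together with the root, form a closed set of cost
$O(Q^{d-2}L^C)$.

Conversely, let $S$ be a nonempty closed set with
\begin{equation}\label{small}
|S|\leq KQ^{d-2}/\tau.
\end{equation}
It contains the root and all heads. We shall construct an array that violates only $o(b^d)$
constraints.

\medskip\emph{Step 4: matching the lists.} If the block of $\pi$ contains at most $K/2$ nodes of
$S$, let $P_\pi\subseteq\mathcal R_\pi$ be given by Theorem \ref{block}(ii). Otherwise put
$P_\pi=\emptyset$. For each point or line $\omega$, choose a plane $\pi\supset\omega$, and let
$P_\omega$ be the set $P_\pi|_\omega$ of restrictions. For flats $\omega'\subset\omega$, fix a
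largest matching between $P_\omega$ and $P_{\omega'}$ that consists of pairs $(x,x|_{\omega'})$.

By (\ref{small}), at most a fraction $2/\tau$ of the points lie on a plane with
$P_\pi=\emptyset$. Apply (\ref{inter}) in the two directions of each other plane, and use
Markov's inequality. It follows that all but an $o(1)$ fraction of the points $v$ satisfy
\begin{equation}\label{regular}
\big|P_\pi|_v\big|\geq\big(1-\sqrt{8/\tau}\big)|P_\pi|>0\qquad\text{for every plane }\pi\ni v.
\end{equation}
Call these points \emph{regular}. We claim that if $\omega'\subset\omega$ both contain a regular
point $v$, then their matching covers all but an $o(1)$ fraction of each of the nonempty sets
$P_\omega$ and $P_{\omega'}$.

First let $\omega_0\ni v$ be a point or line contained in planes $\pi$ and $\pi'$. Put
$A=P_\pi|_{\omega_0}$ and $A'=P_{\pi'}|_{\omega_0}$. By (\ref{regular}) and transitivity,
$|A|=(1-o(1))|P_\pi|$ and $|A'|=(1-o(1))|P_{\pi'}|$. Since $|A\cup A'|\leq K$, some $s$ has
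$|H_s^t(A\cup A')|\geq(1-o(1))|A\cup A'|$. The two blocks have the same list at
$c_{\omega_0,s}$. Hence Theorem \ref{block}(ii) gives
\[(1-o(1))|A\cup A'|\leq(1+o(1))\min\{|P_\pi|,|P_{\pi'}|\}+o(1)\big(|P_\pi|+|P_{\pi'}|\big).\]
It follows that $|P_\pi|$, $|P_{\pi'}|$, $|A|$, $|A'|$ and $|A\cup A'|$ agree up to factors
$1+o(1)$. In particular, $A$ and $A'$ differ in $o(|P_\pi|)$ elements.

Now take a plane $\pi\supseteq\omega$. We have just seen that $P_\omega$ and $P_{\omega'}$ differ
from $P_\pi|_\omega$ and $P_\pi|_{\omega'}$ in $o(|P_\pi|)$ elements. Choose $(1-o(1))|P_\pi|$
labels $x\in P_\pi$ with distinct restrictions to $v$. Discard the $o(|P_\pi|)$ of them with
$x|_\omega\notin P_\omega$ or $x|_{\omega'}\notin P_{\omega'}$. The remaining pairs
$(x|_\omega,x|_{\omega'})$ form a matching, and the claim follows.

\medskip\emph{Step 5: decoding an array.} A label can be moved between incident flats by
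following their matching, provided that it is matched. For points $v,u$, put
\[u^j=(u_1,\ldots,u_j,v_{j+1},\ldots,v_d),\]
and let $\mu_j$ be the line in direction $j$ through $u^{j-1}$ and $u^j$. For $a\in P_v$, let
$F_{v,a}(u)\in P_u$ be the result of moving $a$ along the walk
$v=u^0,\mu_1,u^1,\ldots,\mu_d,u^d=u$, if this is possible.

Let $u$ and $u'$ agree outside coordinate $i$, and define $u'^j$ and $\mu_j'$ in the same way.
Suppose that all the points $u^j,u'^j$ are regular. Consider the walks of length at most $2d$
from $v$ in which any two consecutive flats are incident and both contain one of these points.
There are $O(1)$ such walks. Moves are injective, so by Step 4 all but an $o(1)$ fraction of the
labels $a\in P_v$ can be moved along every one of them. For such an $a$, we claim that
\begin{equation}\label{common}
F_{v,a}(u)=z|_u\ \text{ and }\ F_{v,a}(u')=z|_{u'}\quad
\text{for some plane }\pi\ni u,u'\text{ and some }z\in P_\pi.
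\end{equation}

Let $x_j$ and $x_j'$ be the labels reached at $u^j$ and $u'^j$ on the two defining walks. For
$j\geq i$, let $\lambda_j$ be the line in direction $i$ through $u^j$ and $u'^j$. We construct
$y_j\in P_{\lambda_j}$, reached from $a$ in $2j-1$ moves, that restricts to $x_j$ and $x_j'$. The
two walks coincide up to $\mu_i=\mu_i'=\lambda_i$, and we let $y_i$ be the label reached there.

Given $y_j$ with $j<d$, move it to a label $z$ of the plane through $u^j$ with directions $i$ and
$j+1$. This plane contains $\lambda_j$, $\lambda_{j+1}$, $\mu_{j+1}$ and $\mu'_{j+1}$. We can move
$z$ to $\mu_{j+1}$ and then to $u^j$, and the result is $z|_{u^j}=y_j|_{u^j}=x_j$. Thus
$z|_{\mu_{j+1}}$ is the label matched with $x_j$, and so $x_{j+1}=z|_{u^{j+1}}$. In the same way,
$x'_{j+1}=z|_{u'^{j+1}}$. Moving $z$ to $\lambda_{j+1}$ gives $y_{j+1}$. Finally, moving $y_d$ to
any plane containing $\lambda_d$ proves (\ref{common}).

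Choose $v$ uniformly, and then $a$ uniformly in $P_v$ if this set is nonempty. For each direction
$i$ and each $j\in[b]$, choose $\xi_i(j)$ uniformly among the $s\in\F_Q$ with $\bar s=j$, all
independently. Put $\xi(p)=(\xi_1(p_1),\ldots,\xi_d(p_d))$ and
\[X(p)=\val\big(F_{v,a}(\xi(p))\big),\]
with $X(p)=0$ where this is undefined. A constraint on $p,p'$ is satisfied whenever
(\ref{common}) holds for $u=\xi(p)$ and $u'=\xi(p')$, because $z\in\mathcal R_\pi$.

For uniform $p\in[b]^d$ and $u=\xi(p)$, each point $u^j$ is uniform on $\F_Q^d$. Each $p$ takes
part in at most $g$ constraints. So the expected number of constraints for which some $u^j$ or
$u'^j$ is not regular is $o(b^d)$. Every other constraint fails with probability $o(1)$ over the
choice of $a$. Some array therefore violates only $o(b^d)$ constraints. By Step 1, the formula is
satisfiable.

\medskip It remains to choose $w$. We have $Q^{d-2}=\nu^{1-2/d+o(1)}$, $K=\nu^{6w^3/d+o(1)}$ and
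$L=K^{1/w}$. As $w\to\infty$, we have $2/d\to0$ and $6w^3/d\to\alpha$, while $C$ is fixed. For
large $w$, the bounds in Step 3 and (\ref{small}) give the theorem.
\hfill$\blacksquare$

\section{Optimality of the inclusion sets}\label{sec6}
We now apply the preceding results to prove the two lower bounds.

\medskip\noindent{\bf Proof of Theorem \ref{main}(b).}
Decreasing $\varepsilon$ if necessary, assume that $\theta=\beta(1-\delta)-\varepsilon>0$. Choose
$\alpha>0$ with $\delta<1/(1+\alpha)<\delta+\varepsilon/\beta$. Then choose $\eta>0$ so small that
\[\delta(1+\alpha+\eta)<1,\qquad\theta(1+\alpha+\eta)<\beta(\alpha-2\eta).\]
Given a formula with $\nu$ clauses, Theorem \ref{gap} and Section \ref{sec3} produce a $0/1$ tensor
$\A$ of dimension $n\leq\nu^{1+\alpha+\eta}$. Let $U$ satisfy (\ref{toogood}). If the formula is
satisfiable, then Lemma \ref{transfer} gives
\[U\geq\varrho(\A)\geq\nu^{-\beta(1+\eta)}.\]
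If it is not, then
\[U\leq n^\theta r(\A)\leq\nu^{\theta(1+\alpha+\eta)-\beta(1+\alpha-\eta)}<\nu^{-\beta(1+\eta)}.\]
So $U$ decides satisfiability. Here time $T_\delta$ is $2^{o(\nu)}$, and it is polynomial in $\nu$
when $\delta=0$.
\hfill$\blacksquare$

\medskip For part (c) we use two known results. A monotone real circuit is a circuit whose gates
are nondecreasing real functions.

\begin{lemma}\label{pudlak}
{\rm(i)} \emph{\cite{pudlak}} Let $k=\lfloor\frac18(M/\log M)^{2/3}\rfloor$. A monotone real
circuit with gates of arity at most two that decides whether a graph on $M$ vertices has a
$k$-clique has size $2^{\Omega((M/\log M)^{1/3})}$.

\noindent{\rm(ii)} \emph{\cite{hp}} Fix $j\geq2$. If a Boolean function of $v$ variables has a
monotone real circuit of size $s$ with gates of arity $j$, then it has one of size $O(sv^{j-2})$
with gates of arity at most two.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{main}(c).}
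Fix a large $w$, and let $\ell$ be the largest power of two for which the parameters (\ref{param})
satisfy $3KL^C\leq n$. Then $n=\Theta(K^{1+C/w})$. Let $M$ be a power of two in
$[\sqrt\ell/2,\sqrt\ell]$, and let $k$ be as in Lemma \ref{pudlak}.

Given a graph on $M$ vertices, read the first $k\log_2M$ bits of a string as a list of $k$ vertices.
For each pair of positions in the list, impose the check that the two vertices are adjacent. Then
$\mathcal R\neq\emptyset$ exactly when the graph has a $k$-clique. Take the block with only the zero
port, and conjoin its head to every rule. This multiplies sizes and costs by at most three. Let $\A$
be the associated tensor, padded with zeros to dimension $n$; padding does not affect Lemma
\ref{transfer}. By Theorem \ref{block}(iii), each entry of $\A$ is a constant or the indicator of one
edge of the graph.

By Theorem \ref{block} and Lemma \ref{transfer}, $\varrho(\A)\geq(3L^C)^{-\beta}$ if there is a
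$k$-clique, and $r(\A)\leq(K/2)^{-\beta}$ if there is none. When $w$ is large in terms of $m$ and
$\varepsilon$, the ratio of these two numbers exceeds $n^{\beta-\varepsilon}$ for all large $n$. A
monotone program satisfying (\ref{toogood}), followed by one threshold gate, thus decides whether
there is a $k$-clique. Its gates extend to all real arguments by replacing negative arguments with
zero. Since $M=n^{\Omega(1)}$, Lemma \ref{pudlak} completes the proof.
\hfill$\blacksquare$

\begin{remark}\label{rem}\emph{
The tensors used above are not weakly symmetric, and this is unavoidable. For a weakly symmetric
nonnegative tensor, $r(\A)=\varrho(\A)$ is the maximum on the sphere of a form with nonnegative
coefficients. By \cite{bgglt}, it can be approximated within $O(n^{\beta(1-\delta)/2})$ in time
$T_\delta$. Under ETH, weak symmetry therefore lowers the best attainable exponent by a factor of at
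least two. We do not determine the best exponent for that class.
}\end{remark}

\section{Conclusions}
We have given $k$-index $Z$-eigenvalue inclusion discs that are contained in the disc of \cite{zhao}
and whose radii are within a factor $(1+n/k)^{(m-2)/2}$ of the minimal radius $r(\A)$. For general
tensors of fixed order $m\geq3$, the resulting exponent $(1-\delta)(m-2)/2$ is optimal in time
$T_\delta$ for every $0\leq\delta<1$, assuming ETH. For monotone programs of bounded arity and
polynomial length, no exponent below $(m-2)/2$ is possible, and this needs no assumption. Further
refinements of Ger\v{s}gorin-type and Brauer-type formulas can thus improve that worst-case exponent
only on restricted classes of tensors or at superpolynomial cost.

\end{document}
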